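# Generic Domain Adaptation: When Invariance Implies Transferability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unsupervised Domain Adaptation (UDA) often proceeds by learning a representation, and possibly sample weights, under which the source and target domains have the same distribution. Counterexamples show that an invariant representation may mismatch the labels, so the standard bounds of the target risk contain a term that depends on target labels. We show that these counterexamples are unstable. Fix any source distribution and any label-preserving mechanism that produces the target from it, and slightly perturb the source at random. Almost surely, every invariant weighted representation with $D$ parameters then transfers labels perfectly outside at most $2D+2$ points of the representation space. This number cannot be lowered below $2D$. In particular, every invariant neural representation without atoms is transferable. For approximate invariance, we prove a bound of the target risk that involves no target label. For nonparametric bi-Lipschitz representations, we find a sharp threshold: the weights must be smoother than the perturbation, and the representation must be smoother by more than one derivative. Finally, we give a procedure with a polynomial rate of convergence and, in a finite model, matching bounds on the sample complexity at fixed accuracy.

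**Keywords:** Unsupervised Domain Adaptation · Invariant Representations · Importance Sampling · Inductive Bias · Smoothed Analysis

## 1 Introduction

A classifier is often deployed on data that differ from its training data. In UDA, the learner has labelled samples from a *source* distribution $p_S(x,y)$ and only unlabelled samples from the *target* distribution $p_T(x,y)$. When the supports are disjoint, the dominant approach [1, 9] learns a representation $z=\varphi(x)$, possibly together with weights $w$ [3, 22, 25], such that

$$w(z)\,p_S(z)\approx p_T(z).$$

This criterion aligns marginals, whereas adaptation requires aligning the joint distributions of $(z,y)$. Ben-David et al. [1] account for the difference through the error of an ideal joint classifier. Bouvier et al. [3] separate an *invariance error* INV, which can be estimated, from a *transferability error* TSF, which involves target labels. They observe that $\mathrm{INV}\le\mathrm{TSF}$. To remove the target labels from TSF, they assume an inductive bias that reduces the target risk by a constant factor, and they leave the design of such biases open.

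An inequality in the opposite direction would justify the criterion. In the worst case there is none [2, 13, 26]: composing the target representation with a measure-preserving map keeps it invariant and can permute the labels [16]. Is this failure typical? How much freedom can be given to $\varphi$ and $w$ before invariance stops being informative?

We answer both questions in a smoothed model [20], building on an idea of Goldwasser et al. [10] for unsupervised translation. The base distribution and the mechanism of the shift are arbitrary. Only small fluctuations of the source frequencies are random, and the mechanism carries them to the target. We obtain four results.

1. **Invariance generically implies transferability** (Theorem 1). For any class with $D$ parameters, labels are matched outside $2D+2$ points. Representations need not be linear or invertible, supports may be disjoint, and label shift is allowed.
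2. **A bound of the target risk without target labels** (Bound 2). It holds uniformly over the class and does not assume that a good representation exists. Its invariance term is sharp, and so is its complexity term up to a logarithm.
3. **A sharp threshold for the inductive bias** (Theorem 2 and Proposition 2). For fluctuations of smoothness $s$ and bi-Lipschitz source representations, $\mathrm{TSF}\le C\cdot\mathrm{INV}^\gamma$ when $\varphi$ is smoother than $s+1$ and $w$ is smoother than $s$. This fails at either endpoint.
4. **Finite-sample guarantees** (Corollary 1 and Theorem 3). Source risk minimization under an invariance constraint converges at a polynomial rate. In a finite model, testing invariance is sample-optimal among all algorithms at fixed accuracy.

## 2 Preliminaries

Let $\mathcal X$ be a bounded Borel subset of a Euclidean space and $\mathcal Y$ a finite set of one-hot labels. We write $\omega=(x,y)\in\Omega:=\mathcal X\times\mathcal Y$.

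A *representation* is a pair $\varphi=(\varphi_S,\varphi_T)$ of measurable maps into $\mathcal Z=\mathbb R^m$, one per domain. A shared encoder is the case $\varphi_S=\varphi_T$. A *weight* is a bounded measurable function $w\ge0$ on $\Omega$, and $w\cdot S$ is the distribution proportional to $w\,p_S$. We call $\theta=(w,\varphi)$ a *design*. An inductive bias is a class $\Theta$ of designs.

For a signed measure $v$, let $\|v\|=\sup_{|f|\le1}\int f\,dv$. The errors of [3], with all critics bounded by one, are

$$\mathrm{INV}(\theta)=\|p_{w\cdot S}(dz)-p_T(dz)\|,\qquad \mathrm{TSF}(\theta)=\sum_y\|p_{w\cdot S}(dz,y)-p_T(dz,y)\|.$$

We write $\mathrm{INV}_{\rm Lip}$ and $\mathrm{TSF}_{\rm Lip}$ when the critics are also required to be 1-Lipschitz.

A classifier $g$ maps $\mathcal Z$ to the probability simplex. Its target risk is $\varepsilon_T(g\varphi)=\mathbb E_T|g(Z)-Y|^2$, and $\varepsilon_{w\cdot S}$ is defined likewise. The loss minus one lies in $[-1,1]$, which gives the following.

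**Bound 1.** *For all $g$ and $\theta$, $\ \varepsilon_T(g\varphi)\le\varepsilon_{w\cdot S}(g\varphi)+\mathrm{TSF}(\theta)$.*

Our task is to control the last term without target labels.

## 3 Theory

We introduce the smoothed model and treat exact invariance (3.1). We then treat approximate invariance (3.2) and show that both results are sharp (3.3).

### 3.1 From Invariance to Transferability

**Core assumptions.** Let $\mu$ be any probability distribution on $\Omega$. Weights are normalized by $\int w\,d\mu=1$.

- **(A1) Mechanism.** A nonnegative kernel $K(\omega,dx')$ satisfies $K(\omega,\mathcal X)\le B$ and $\int K(\omega,\mathcal X)\,d\mu=1$. The target is
$$p_T(dx',y)\propto\int K(x,y;dx')\,p_S(dx,y).$$
- **(A2) Perturbation.** At each level $\ell\ge1$, finitely many functions $\psi_{\ell j}\ge0$, called *cells*, sum to one. Each cell vanishes outside one class. The source is
$$p_S\propto\xi\mu,\qquad \xi=\prod_{\ell\ge1}\xi_\ell,\qquad \xi_\ell=1+\sigma_\ell\sum_jU_{\ell j}\psi_{\ell j},$$
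where the $U_{\ell j}$ are independent and uniform on $[-1,1]$, $\sigma_\ell\ge0$, and $\sum_\ell\sigma_\ell\le1/2$. The objects $\mu$, $K$ and $\Theta$ are fixed before the $U_{\ell j}$ are drawn.
- **(A3) Richness.** All $\sigma_\ell$ are positive. For every $f\in L^1(\mu)$, the $L^1(\mu)$ distance from $f$ to the span of the cells of level $\ell$ tends to zero.

Assumption (A1) lets the mechanism reweight examples, transform them and add noise, as long as it keeps their labels. Any base target $\mu_T$ whose classes occur in the source arises in this way, for instance from $K=\frac{\mu_T(y)}{\mu(y)}\mu_T(dx'|y)$.

Assumption (A2) carries the substance of the model. It says that the mechanism is not tuned to the fine frequencies of its input, a form of independence between cause and mechanism [12]. The perturbation can be arbitrarily small.

Assumption (A3) holds for the indicators of dyadic cubes within each class. Only Theorem 1 uses it.

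**Good representations survive the perturbation.** We say that $\theta$ *undoes* $K$ if

$$(\varphi_T)_\#K(\omega,\cdot)=w(\omega)\,\delta_{\varphi_S(x)}\quad\text{for $\mu$-almost every }\omega .$$

Such a design has $\mathrm{INV}=\mathrm{TSF}=0$ for every $\xi$. Conversely, suppose that $\theta^\star$ has zero transferability error for a pair $(\mu,\mu_T)$, which is the tightness condition of [3]. Then

$$K(x,y;\cdot)=w^\star(x,y)\,\mu_T\big(\cdot\mid\varphi^\star_T=\varphi^\star_S(x),\,Y=y\big)$$

maps $\mu$ to $\mu_T$ and is undone by $\theta^\star$. The model therefore covers every pair of domains that admits a perfectly transferable design.

**Exact invariance.** Let $K\mu=\int K(\omega,\cdot)\,d\mu$, and equip designs with the pseudometric

$$\int|w-w'|\,d\mu+\int1\wedge|\varphi_S-\varphi_S'|\,d\mu+\int1\wedge|\varphi_T-\varphi_T'|\,d(K\mu).\tag{1}$$

For an integer $D$, we say that $\Theta$ has *dimension at most $D$* if it is a countable union of sets, each covered by $O(\eta^{-D})$ balls of radius $\eta$ as $\eta\to0$. This holds when $w$ and $\varphi$ are neural networks with locally Lipschitz activations and $D$ real parameters in total.

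**Theorem 1 (Invariance implies transferability).** *Assume (A1)–(A3), and let $\Theta$ have dimension at most $D$. Almost surely, for every $\theta\in\Theta$ with $\mathrm{INV}(\theta)=0$, there is a set $A\subset\mathcal Z$ of at most $2D+2$ points such that*

$$p_{w\cdot S}(dz,y)=p_T(dz,y)\quad\text{on }(\mathcal Z\setminus A)\times\mathcal Y.$$

*Hence $\mathrm{TSF}(\theta)\le2\,p_T(Z\in A)$. If the distribution of $Z$ has no atoms, then $\mathrm{TSF}(\theta)=0$ and $\theta$ undoes $K$.*

The proof is in Appendix A.1. Two consequences follow.

1. The transferability error is at most twice the mass of the $2D+2$ heaviest atoms of the representation. This quantity depends on unlabelled data only. Invariance can mislead only where the representation collapses.
2. There are countably many ReLU architectures, so the theorem holds for all of them simultaneously. For example, take $K$ and $\varphi_S$ to be the identity, $w=1$, and a source without atoms. Then any network that preserves $p_S(x)$ equals the identity almost everywhere. In our model, this proves the exact-preservation case of the prediction in [8] that simple density-preserving maps are rare.

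### 3.2 A bound of the target risk without target labels

In this subsection, representations take values in a countable set of *codes* and may be randomized. Section 4 reduces continuous representations to this case by rounding. In (1), we replace $1\wedge|\varphi-\varphi'|$ by $\|\varphi(\cdot|x)-\varphi'(\cdot|x)\|$. Let $H(\eta)$ be the logarithm of the size of the smallest $\eta$-net of $\Theta$.

Fix a level $\ell$ with $\sigma:=\sigma_\ell>0$. Write $\psi_j$ for its cells and $\alpha:=\max_j\int\psi_j\,d\mu$ for their largest mass. Given $\omega$, draw a cell $J$ with $P(J=j\mid\omega)=\psi_j(\omega)$, independently of $Z$. The *collapse error* is

$$\mathrm{COL}_k(\theta):=\min_{I}\ P_{w\cdot S}\big(J\notin I(Z)\big),$$

where $I$ assigns a list of at most $k$ cells to each code. It involves the source domain only, and it vanishes when no code is shared by more than $k$ cells.

**Bound 2.** *Assume (A1), (A2), and $w\le B$ throughout $\Theta$. For $\eta,\delta\in(0,1)$, let $L=H(\eta)+\log\frac5{\eta\delta}$. With probability at least $1-\delta$, for all $\theta\in\Theta$, all $k\ge1$ and all $g$,*

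$$\varepsilon_T(g\varphi)-\varepsilon_{w\cdot S}(g\varphi)\le\mathrm{TSF}(\theta)\le C\left(\frac{\sqrt k}{\sigma}\big(\mathrm{INV}(\theta)+B\eta\big)+k\alpha BL+\mathrm{COL}_k(\theta)\right),$$

*where $C$ is a universal constant.*

The proof is in Appendix A.2. To read the bound, take $N$ cells of equal mass, $M$ codes with $k=N/M$ cells each, a constant $B$, and $H(\eta)=O(D\log(2/\eta))$. Up to constants and logarithms,

$$\varepsilon_T-\varepsilon_{w\cdot S}\ \lesssim\ \frac{\sqrt k}{\sigma}\,\mathrm{INV}+\frac DM .$$

The last term is the usual error of realizable supervised learning from $M$ examples. In this sense, each code on which the domains agree is worth one target label.

### 3.3 A closer look at sharpness

Let $M$ be even, and let $\mu$ be uniform on $N=kM$ points, each forming a cell. Let $\varphi_S$ send $k$ points to each code in $\{1,\dots,M\}$, and let the label be the parity of the code. We take $w=1$. Then $\mathrm{COL}_k=0$ and $k\alpha=1/M$.

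**Proposition 1.** *There is a mechanism with $B=1$ for which the following hold.*

1. *For $1\le D\le M/2$, there is a class of dimension at most $D$, with $H(\eta)\le D\log(C/\eta)$, that contains for every $\xi$ a design with $\mathrm{INV}=0$ and $\mathrm{TSF}\ge D/M$. The two joint distributions differ at $2D$ codes.*
2. *If only one level is perturbed, with amplitude $\sigma$, some fixed design has $\mathrm{TSF}=2$ and $\mathbb E\,\mathrm{INV}\le2\sigma/\sqrt k$.*

The proof is in Appendix A.3. The number of points in Theorem 1 is thus optimal within two. In Bound 2, the order of the factor $\sqrt k/\sigma$ is optimal, and the term $k\alpha L$ is optimal up to a logarithm.

## 4 The role of Inductive Bias

We now ask how large an infinite-dimensional bias can be. We give sufficient regularity conditions on representations and weights (4.1), and then show that they cannot be relaxed in the bi-Lipschitz case (4.2).

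### 4.1 Regular representations and weights

Let $\mathcal X$ be the closed unit ball of $\mathbb R^d$, and suppose that $\mu(dx)$ has a bounded density. Each domain has its own encoder, so the two domains may be viewed as disjoint copies of $\mathcal X$.

Fix a non-integer $s>0$ and a smooth $\chi\ge0$, supported in $[-1,1]^d$, whose integer translates sum to one. In (A2), we use the cells $\chi(2^\ell x-i)$, $i\in\mathbb Z^d$, within each class, and the amplitudes $\sigma_\ell=\sigma_02^{-s\ell}$ with $\sigma_0>0$ small. The derivatives of $\log\xi_\ell$ of order $q$ are $O(2^{(q-s)\ell})$, so $\xi(\cdot,y)$ belongs to the Hölder space $C^s$.

**Definition 1 (Regular bias).** Let $0<\beta\le d$. A class $\Theta$ is *$(r,r',\beta)$-regular* if, for some $\Lambda$:

- its weights and encoders are bounded by $\Lambda$, and its encoders are $\Lambda$-Lipschitz;
- for $\eta\le1$, the sup-norm metric entropy at scale $\eta$ is at most $\Lambda\eta^{-d/r}$ for its encoders and $\Lambda\eta^{-d/r'}$ for its weights;
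- $\mathrm{Leb}\{x\in\mathcal X:|\varphi_S(x)-z|\le u\}\le\Lambda u^\beta$ for every source encoder, every $z$ and every $u>0$.

Bounded subsets of $C^r$ and $C^{r'}$ satisfy the entropy conditions [14]. Networks of fixed size with bounded parameters satisfy them for all $r$ and $r'$. The last condition says that $\varphi_S$ retains $\beta$ dimensions. It holds with $\beta=d$ when $\varphi_S$ is bi-Lipschitz.

**Theorem 2 (Reverse inequality).** *Assume (A1), and let $\Theta$ be $(r,r',\beta)$-regular. Set $a=s+(d-\beta)/2$, and suppose that $\beta r>d(a+1)$ and $\beta r'>da$. Almost surely, there is a finite $C_\xi$ such that*

$$\mathrm{TSF}_{\rm Lip}(\theta)\le C_\xi\,\mathrm{INV}_{\rm Lip}(\theta)^\gamma\quad\text{for all }\theta\in\Theta,$$

*where*

$$\gamma=\frac{\gamma_0}{\gamma_0+a+1},\qquad\gamma_0=\min\Big\{1,\ \frac{\beta r-d(a+1)}{r+d},\ \frac{\beta r'-da}{r'+d}\Big\}.$$

The proof is in Appendix A.4. No regularity is required of $K$. For neural networks, the exponent does not depend on the number of parameters.

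### 4.2 The threshold cannot be improved

For $\beta=d$, the conditions of Theorem 2 become

$$r>s+1\qquad\text{and}\qquad r'>s.\tag{2}$$

Apply the theorem to Hölder balls for each integer $\Lambda$. Under (2), almost surely every invariant design with $\varphi\in C^r$, $w\in C^{r'}$ and $\varphi_S$ bi-Lipschitz is transferable. Both inequalities are needed.

**Proposition 2.** *There are $\mu$ and $K$ such that, for every $\xi$, each of the following families contains a design with $\varphi_S=\mathrm{id}$, $\mathrm{INV}=0$ and $\mathrm{TSF}_{\rm Lip}>0$:*

1. *$w=1$ and $\varphi_T$ is a $C^{s+1}$ diffeomorphism;*
2. *$w\in C^s$ and $\varphi_T$ is linear.*

The proof is in Appendix A.5. This addresses the question in [3] of how weights affect transferability. Class-wise weights add at most $|\mathcal Y|$ parameters and preserve our guarantees. The unrestricted ratio $p_T(z)/p_S(z)$, which is the weight in the second counterexample, is as rough as the data. It absorbs the fluctuations that would have exposed a wrong alignment.

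## 5 Towards Provable Domain Adaptation

The learner now receives $n$ labelled source examples and $n$ unlabelled target examples, all independent given $\xi$.

### 5.1 A learning procedure

In the setting of Theorem 2, let $\mathcal G$ be a class of $\Lambda$-Lipschitz classifiers. Set $q=\max\{m,d/r,d/r'\}$ and $u_n=n^{-1/(q+2)}\log n$. Hats denote empirical quantities, with weights normalized on the sample. Let $(\hat g,\hat w,\hat\varphi)$ be a feasible point within $u_n$ of the optimal value of

$$\min_{g\in\mathcal G,\ \theta\in\Theta}\ \hat\varepsilon_{w\cdot S}(g\varphi)\quad\text{subject to}\quad\widehat{\mathrm{INV}}_{\rm Lip}(\theta)\le u_n .$$

**Corollary 1.** *Suppose that some $\theta^\star\in\Theta$ undoes $K$. For almost every $\xi$, with probability tending to one,*

$$\varepsilon_T(\hat g\hat\varphi)\le\inf_{g\in\mathcal G}\varepsilon_T(g\varphi^\star)+O(u_n^\gamma).$$

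The proof is in Appendix A.6. The procedure therefore competes with an oracle that knows both the right representation and the target labels.

### 5.2 Optimal sample complexity

Could another principle use the data better than invariance does? We study this in a finite model.

Let $\mu$ be uniform on $N=kM$ points, each forming a cell, with $M$ even. One level is perturbed, with amplitude $\sigma\le1/2$. The class $\Theta$ contains at most $e^L$ unweighted deterministic designs with values in $\{1,\dots,M\}$. Each source encoder sends exactly $k$ points, all with the same label, to each code. The mechanism is a Markov kernel undone by some member of $\Theta$.

The learner knows $\mu$, $\sigma$ and $\Theta$. It *succeeds* if, for every such mechanism, its target misclassification rate is at most $\epsilon$ with probability at least $2/3$ over the perturbation and the samples. Let $n^\star$ be the least $n$ for which a successful learner exists for every such pair $(\mu,\Theta)$.

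**Theorem 3.** *There are universal constants $c_0,C>0$ such that, if $\epsilon\le1/25$ and $C\log(N/\sigma)\le L\le c_0\epsilon M$, then*

$$c_0\,\frac N{\sigma^2}\sqrt{\frac LM}\ \le\ n^\star\ \le\ \frac C{\epsilon^2}\,\frac N{\sigma^2}\sqrt{\frac LM}.$$

*The upper bound is attained by returning any design that passes a test of invariance.*

The proof is in Appendix A.7. For injective source encoders and fixed $\epsilon$, the sample complexity has order $\sqrt{NL}/\sigma^2$. Adaptation can thus succeed before most of the source population has been observed.

## 6 Related work

**Theory of UDA.** The bounds of [1, 3, 13, 26] contain a term that depends on target labels, and such a term is unavoidable in the worst case [2]. Positive results use additional structure, such as connectedness [25], generalized label shift [22], linear structural equations [5], or several source domains [15]. Our results use a single source and impose no form on the mechanism. In exchange, they hold for perturbed instances and not for all instances.

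**Identifiability from unpaired data.** Linear maps are treated in [11, 23], and [23] lists nonlinear models and finite samples as open directions. Syrota et al. [21] prove generic identifiability among the isometries of a given metric. For more general maps, [18] uses auxiliary variables and [19] uses an aligned pair. Galanti et al. [8] propose that low complexity alone selects the right map. Theorems 1 and 2 establish a form of this principle that includes weights and non-invertible encoders, and Proposition 2 locates its limit.

The closest work is that of Goldwasser et al. [10], to whom we owe the idea that shared randomness exposes wrong alignments. In their smoothed model, a common random set is deleted from the supports of two uniform distributions, and one of these distributions is known to the learner. For a finite family of injective translators, they prove matching error bounds analogous to our term $D/M$, and they sketch extensions to lossy and infinite families. Their signal comes from points of zero probability. Here supports are unchanged, both perturbed distributions are unknown, and both encoders and the weights are learned.

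**Techniques.** Lemma 1 is a covering argument familiar from embedding theory [17]. The upper bound of Theorem 3 uses [7] and a collision statistic in the spirit of [4].

## 7 Conclusion

After a small random perturbation of the source, invariance implies transferability, provided that the representation does not collapse and the inductive bias is simpler than the fluctuations of the data. We have quantified this condition by dimension, by entropy and by smoothness, with a matching obstruction in each case.

The results require the fluctuations to reach the target through a fixed mechanism, and they do not address the cost of optimization. The quantitative bound is informative only when the effective number of codes exceeds the entropy of the class. The exact smoothness threshold for $\beta<d$ and the dependence of $n^\star$ on $\epsilon$ remain open.

## A Proofs

The value of $C$ may change from line to line. Every product of factors $\xi_\ell$ lies in $[1/2,2]$. Hence so do

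$$m_T=\int K(\omega,\mathcal X)\,\xi\,d\mu\qquad\text{and}\qquad m_w=\int w\,\xi\,d\mu .$$

For $\tau=(c,\theta)\in[1/4,4]\times\Theta$, define a signed kernel and its action on measures by

$$V_\tau(\omega,\cdot)=c\,w(\omega)\,\delta_{\varphi_S(x)}-(\varphi_T)_\#K(\omega,\cdot),\qquad V_\tau[\nu]=\int V_\tau(\omega,\cdot)\,\nu(d\omega).$$

For randomized encoders, the two terms become $c\,w(\omega)\varphi_S(\cdot|x)$ and $\int\varphi_T(\cdot|x')K(\omega,dx')$.

At a given level $\ell$, put

$$\nu_\ell=(\xi/\xi_\ell)\,\mu,\qquad t_j=1+\sigma_\ell U_{\ell j},\qquad v_j=V_\tau[\psi_{\ell j}\nu_\ell].$$

For fixed $\tau$, the measures $v_j$ are independent of $t=(t_j)_j$. Since $\xi_\ell=\sum_jt_j\psi_{\ell j}$, the choice $c=m_T/m_w$ gives

$$\sum_jt_jv_j=V_\tau[\xi\mu]=m_T\big(p_{w\cdot S}(dz)-p_T(dz)\big).\tag{3}$$

Restricting the sum to the cells of class $y$ gives $m_T\big(p_{w\cdot S}(dz,y)-p_T(dz,y)\big)$.

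### A.1 Proof of Theorem 1

**Lemma 1.** *Let $\mathcal A$ be a set of $(R+1)\times N$ matrices that can be covered by $O(\eta^{-R})$ balls of radius $\eta$. Suppose that their $(R+1)$-th singular values all exceed some $b>0$. Then $\inf_{P\in\mathcal A}|Pt|>0$ for Lebesgue-almost every $t\in\mathbb R^N$.*

*Proof.* Take an $\eta$-net of size $O(\eta^{-R})$ inside $\mathcal A$, in operator norm. If $|t|\le T$ and the infimum vanishes, then $|Pt|\le2\eta T$ for some $P$ in the net. By the bound on singular values, each set $\{|t|\le T,\ |Pt|\le2\eta T\}$ has volume $O(\eta^{R+1})$. Their union has volume $O(\eta)$. Let $\eta\to0$, and then $T\to\infty$. $\square$

Set $R=D+1$ and $\nu=\xi\mu$.

**First, invariance forces low rank at every level.** Split $\Theta$ into countably many pieces, each with uniformly bounded weights and covering numbers $O(\eta^{-D})$. Fix a countable family of bounded Lipschitz functions that separates finite signed measures on $\mathcal Z$.

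Choose a piece, a level $\ell$, functions $f_1,\dots,f_{R+1}$ from this family, and a rational $b>0$. Condition on all other levels. The matrix $P(\tau)_{ij}=\int f_i\,dv_j$ is Lipschitz in $c$ and in the pseudometric (1). These matrices therefore have covering numbers $O(\eta^{-R})$.

The vector $t$ has a density. By Lemma 1, almost surely no matrix $P(\tau)$ whose $(R+1)$-th singular value exceeds $b$ annihilates $t$. The infimum in the lemma can be taken over a countable dense set of $\tau$, so the event is measurable.

Intersect these countably many events. If the $v_j$ spanned more than $R$ dimensions, some choice of the $f_i$ would give a matrix of rank $R+1$. Thus, almost surely, for all $\ell$ and $\tau$,

$$V_\tau[\nu]=0\quad\Longrightarrow\quad\dim\operatorname{span}\{v_j\}_j\le R.\tag{4}$$

Work on this event. Fix an invariant $\theta$, take $c=m_T/m_w$, and write $V=V_\tau$. By (3), $V[\nu]=0$.

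**Second, we pass to the limit.** Let $h_1,\dots,h_{R+1}$ be bounded measurable functions on $\Omega$. By (A3), each $h_i$ is the $L^1(\mu)$ limit of functions $h_{i\ell}$ spanned by the cells of level $\ell$. By (4), the measures $V[h_{i\ell}\nu_\ell]$, $i\le R+1$, are linearly dependent. They converge in norm to $V[h_i\nu]$, because $V$ is a bounded kernel and $\xi_\ell\to1$ uniformly. Linear dependence is preserved under limits, so the map $h\mapsto V[h\nu]$ has rank at most $R$.

**Third, low rank limits where errors can occur.** For a Borel set $E\subset\mathcal Z$, let $u_E(\omega)=V(\omega,E)$. Then

$$\int u_E\,d\nu=0,\qquad u_E(\omega)\le0\ \text{ whenever }\varphi_S(x)\notin E.$$

Call $E$ *active* if $u_E$ is not zero almost everywhere. In that case $\int u_E^+d\nu=\int u_E^-d\nu>0$.

Let $E_1,\dots,E_n$ be disjoint active sets. The sets $G_i=\{u_{E_i}>0\}\subset\{\varphi_S\in E_i\}$ are disjoint. Consider the matrix

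$$P_{ik}=\frac{\int_{G_k}u_{E_i}\,d\nu}{\int u_{E_i}^+\,d\nu}=\frac{V[\mathbf 1_{G_k}\nu](E_i)}{\int u_{E_i}^+\,d\nu}.$$

By the second step, its rank is at most $R$. Its diagonal entries equal one. Since $u_{E_i}\le0$ on $G_k$ for $k\ne i$,

$$\sum_{k\ne i}|P_{ik}|\le\frac{\int u_{E_i}^-\,d\nu}{\int u_{E_i}^+\,d\nu}=1 .$$

All eigenvalues therefore have modulus at most 2, and at most $R$ of them are nonzero. Hence $n=\operatorname{tr}P\le2R$.

**Finally, we locate the exceptional points.** Take nested finite Borel partitions of $\mathcal Z$ that generate the Borel sets, and so separate points. By additivity, every active part has an active child. The number of active parts is thus nondecreasing, and it stabilizes at some $n\le2R$.

From then on, each active part has exactly one active child, with the same function $u_E$ almost everywhere, and there are no other active parts. This gives $n$ decreasing chains. By continuity of finite measures, the intersection of each chain still has the same $u_E$. It is therefore nonempty, and so is a single point $z_i$.

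Let $A=\{z_1,\dots,z_n\}$. For almost every $\omega$, the measure $V(\omega,\cdot)-\sum_iV(\omega,\{z_i\})\delta_{z_i}$ vanishes on every part of every sufficiently fine partition. Hence it is zero, and $V(\omega,\cdot)$ is supported on $A$.

Integrating over the examples of class $y$ shows that the two joint distributions agree outside $A$. Each gives mass $p_T(Z\in A)$ to $A\times\mathcal Y$, so $\mathrm{TSF}\le2p_T(Z\in A)$.

If $Z$ has no atoms, both terms of $V(\omega,\cdot)$ give zero mass to $A$ for almost every $\omega$. Then $V=0$ almost everywhere. Integrating the total mass against $\mu$ gives $c=1$, so $\theta$ undoes $K$. $\square$

### A.2 Proof of Bound 2

The left inequality is Bound 1. For the right one, condition on all other levels and define

$$F(\tau)=\Big\|\sum_jt_jv_j\Big\|,\qquad G(\tau)=\sum_z\Big(\sum_jv_j(z)^2\Big)^{1/2},\qquad Q(\tau)=\sum_j\|v_j\|.$$

For fixed $\tau$, only $F$ is random.

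**First, we bound $F$ from below for a fixed $\tau$.** Let $W=\sum_jU_{\ell j}b_j$ for real numbers $b_j$. Then $\mathbb EW^2=|b|^2/3$ and $\mathbb EW^4\le3(\mathbb EW^2)^2$. Hölder's inequality gives

$$\mathbb E|W|\ge\frac{(\mathbb EW^2)^{3/2}}{(\mathbb EW^4)^{1/2}}\ge\frac{|b|}3 .$$

By symmetry, $\mathbb E|b_0+W|\ge\mathbb E|W|$ for every $b_0$. Summing over codes yields $\mathbb EF\ge\sigma G/3$.

Since $\nu_\ell\le2\mu$ and $c\le4$, we have $\|v_j\|\le10B\alpha$. As a function of $(U_{\ell j})_j$, $F$ is therefore Lipschitz with constant

$$\sigma\Big(\sum_j\|v_j\|^2\Big)^{1/2}\le\sigma\sqrt{10B\alpha Q}.$$

A uniform variable on $[-1,1]$ is a 1-Lipschitz function of a standard Gaussian. Gaussian concentration then gives, with probability at least $1-e^{-L}$,

$$F\ge\sigma G/3-\sigma\sqrt{20B\alpha LQ}.\tag{5}$$

**Second, we make this uniform.** Take the product of $\eta$-nets of $[1/4,4]$ and $\Theta$. It has at most $5e^{H(\eta)}/\eta=\delta e^L$ points, so (5) holds at all of them with probability at least $1-\delta$.

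Every $\tau$ has a net point $\tau'$ with

$$\sum_j\|v_j-v_j'\|\le2\int\|V_\tau(\omega,\cdot)-V_{\tau'}(\omega,\cdot)\|\,d\mu\le10B\eta=:\eta' .$$

Passing from $\tau'$ to $\tau$ changes $G$ and $Q$ by at most $\eta'$, and $F$ by at most $3\eta'/2$. Hence, for all $\tau$,

$$G\le\frac C\sigma(F+\eta')+C\sqrt{B\alpha L(Q+\eta')}.\tag{6}$$

**Third, we bound $Q$ in terms of $G$.** Take $c=m_T/m_w$. By (3) and its class-wise version, $F\le2\,\mathrm{INV}$ and $\mathrm{TSF}\le3Q$. The measure in (3) has total mass zero, and $t_j\in[1/2,3/2]$. Therefore

$$Q\le2\sum_jt_j\|v_j\|=4\sum_{j,z}t_jv_j(z)^+\le6\sum_{j,z}v_j(z)^+ .$$

Let $I$ attain $\mathrm{COL}_k$. By Cauchy–Schwarz, the terms with $j\in I(z)$ sum to at most $\sqrt k\,G$. For the remaining terms, we drop the target contribution and use $\nu_\ell\le2\xi\mu$:

$$v_j(z)^+\le c\int\psi_j\,w\,\varphi_S(z|x)\,d\nu_\ell\le2m_T\,P_{w\cdot S}(J=j,Z=z).$$

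Thus $Q\le6\sqrt k\,G+24\,\mathrm{COL}_k$. Combining this with (6) gives

$$Q+\eta'\le\frac{C\sqrt k}\sigma(\mathrm{INV}+\eta')+C\sqrt{k\alpha BL\,(Q+\eta')}+24\,\mathrm{COL}_k .$$

The middle term is at most $(Q+\eta')/2+C^2k\alpha BL/2$. Rearranging and using $\mathrm{TSF}\le3Q$ completes the proof. $\square$

### A.3 Proof of Proposition 1

Let $K$ send $x$ to $(\varphi_S(x),\zeta)$, with $\zeta$ uniform on $[0,1]$. Write $p(z)$ for the source mass of code $z$.

**(1)** For $u\in[1/4,4]^D$, let $\varphi_T(z,\zeta)=z$, with two exceptions for each $i\le D$:

- code $2i-1$ is sent to $2i$ when $\zeta\le\min(1,u_i)$;
- code $2i$ is sent to $2i-1$ when $\zeta\le\min(1,1/u_i)$.

In both pseudometrics, the distance between two designs is at most $C\|u-u'\|_\infty$. This gives the bounds on dimension and entropy.

Choose $u_i=p(2i)/p(2i-1)$. The same mass $\min\{p(2i-1),p(2i)\}\ge1/(4M)$ then moves in each direction, so $\mathrm{INV}=0$. All moved mass has the wrong label. The joint distributions thus differ at $2D$ codes, and $\mathrm{TSF}\ge2\cdot2D/(4M)=D/M$.

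**(2)** Let $\varphi_T$ exchange $2i-1$ and $2i$ for every $i$. Then $\mathrm{TSF}=2$. Since $\sum_jt_j\ge N/2$,

$$\mathbb E|p(2i-1)-p(2i)|\le\frac{2\sigma}N\sqrt{2k/3}.$$

Summing over the $M$ codes gives $\mathbb E\,\mathrm{INV}\le2\sigma/\sqrt k$. $\square$

### A.4 Proof of Theorem 2

Constants here may depend on the model and the class, but not on $\ell$ or $\theta$. Let $h=2^{-\ell}$.

**First, we round.** Round each coordinate of the representation, independently and without bias, to one of its two neighbours in $h\mathbb Z$. Call the resulting design $\theta^h$. Rounding moves a point by at most $Ch$, and the law of the rounded point is a $(C/h)$-Lipschitz function of the point in the norm $\|\cdot\|$. Consequently,

$$\mathrm{INV}(\theta^h)\le\frac Ch\,\mathrm{INV}_{\rm Lip}(\theta),\qquad\mathrm{TSF}_{\rm Lip}(\theta)\le\mathrm{TSF}(\theta^h)+Ch,$$

and the rounded class has $H(\eta)\le C(\eta h)^{-d/r}+C\eta^{-d/r'}$. The bounded density gives $\alpha\le Ch^d$.

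**Second, we control collapse.** A cell that can produce the code $z$ is positive at some $x\in\mathcal X$ with $|\varphi_S(x)-z|\le Ch$. The points of $\mathcal X$ within distance $h$ of $x$ form a set of volume at least $h^d/C$, and $\varphi_S$ maps this set to within $Ch$ of $z$. As the cell varies, these sets have bounded overlap.

By the last condition of Definition 1, at most $k=\lceil Ch^{\beta-d}\rceil$ cells can produce $z$. Hence

$$\mathrm{COL}_k(\theta^h)=0,\qquad k\alpha\le Ch^\beta,\qquad\sqrt k/\sigma_\ell\le Ch^{-a}.$$

**Third, we apply Bound 2 at every level.** Take $\eta=h^{a+\gamma_0}$ and $\delta=h$, and replace $B$ by $\max(B,\Lambda)$. The definition of $\gamma_0$ implies $\gamma_0<\beta$ and

$$k\alpha L\le Ch^\beta\Big(h^{-d(a+1+\gamma_0)/r}+h^{-d(a+\gamma_0)/r'}+\log\tfrac1h\Big)\le Ch^{\gamma_0}.$$

The failure probabilities $2^{-\ell}$ are summable. By Borel–Cantelli, almost surely, for all large $\ell$ and all $\theta$,

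$$\mathrm{TSF}_{\rm Lip}(\theta)\le C\big(h^{-a-1}\,\mathrm{INV}_{\rm Lip}(\theta)+h^{\gamma_0}\big).$$

Since $\mathrm{TSF}_{\rm Lip}\le2$, this extends to all $\ell$ with a constant depending on the perturbation. Choose $h^{a+1+\gamma_0}$ within a constant factor of $\mathrm{INV}_{\rm Lip}(\theta)$, or let $h\to0$ if that error is zero. $\square$

### A.5 Proof of Proposition 2

Let $\mu(dx)$ be uniform, with two classes of conditional probabilities $\mu(\pm|x)=(1\pm x_1)/2$. Let $K$ be the identity, so that $p_T=p_S$. The input density $p$ is positive and belongs to $C^s$. The function $p_S(+|x)$ is continuous, equals one at $e_1=(1,0,\dots,0)$, and equals zero at $-e_1$.

**(1)** We use the Dacorogna–Moser theorem [6]: for non-integer $s>0$ and two positive $C^s$ probability densities on a closed ball, some $C^{s+1}$ diffeomorphism fixing the boundary pointwise pushes the first to the second. For $d=1$, this is the monotone rearrangement.

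Let $T$ be such a map from $p$ to $p(-\,\cdot)$, and set $\varphi_T=-T$. Then $\varphi_T$ preserves $p$, so $\mathrm{INV}=0$.

**(2)** Set $\varphi_T=-\mathrm{id}$ and $w(x)\propto p(-x)/p(x)$. Then $w\in C^s$ and $\mathrm{INV}=0$.

In both cases $\varphi_T$ is a homeomorphism with $\varphi_T(-e_1)=e_1$. Near $z=e_1$, the probability of class $+$ is close to one in the weighted source and close to zero in the target. The joint distributions differ, so $\mathrm{TSF}_{\rm Lip}>0$. $\square$

### A.6 Proof of Corollary 1

Consider the functions $w(x,y)f_y(\varphi_S(x))$ and $f(\varphi_T(x))$, where $\theta\in\Theta$ and the critics are 1-Lipschitz and bounded by one. They are uniformly bounded and have sup-norm entropy $O(\eta^{-q})$ [14]. Apply Hoeffding's inequality on a net at scale $\eta=n^{-1/(q+2)}$. With probability tending to one, all their empirical means are accurate to $O(\eta)=o(u_n)$.

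Since $\mathbb E_Sw\ge1/4$, the same holds after normalizing the weights. The losses are uniformly bounded and Lipschitz in $z$, so it also holds for the weighted source risks.

On this event, for large $n$, $\theta^\star$ is feasible and $\mathrm{INV}_{\rm Lip}(\hat\theta)\le2u_n$. Theorem 2 gives

$$\varepsilon_T(\hat g\hat\varphi)\le\varepsilon_{\hat w\cdot S}(\hat g\hat\varphi)+C\,\mathrm{TSF}_{\rm Lip}(\hat\theta)\le\inf_{g\in\mathcal G}\varepsilon_{w^\star\cdot S}(g\varphi^\star)+O(u_n^\gamma).$$

Finally, $\varepsilon_{w^\star\cdot S}(g\varphi^\star)=\varepsilon_T(g\varphi^\star)$ because $\theta^\star$ undoes $K$. $\square$

### A.7 Proof of Theorem 3

We need one lemma for each direction.

**Lemma 2.** *Let $p,p'$ be distributions on $M$ points with $\max_z p_z\le3/M$. Let $1\le L\le M$ and $0<\kappa\le1$, and set $n_0=\sqrt{ML}/\kappa^2$. Then $O(n_0)$ samples from each distribution suffice to distinguish $p=p'$ from $\|p-p'\|>\kappa$, with error probability at most $e^{-2L}$.*

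*Proof.* By [7, Theorem 1.2], this test is possible for arbitrary $p,p'$ with

$$O\Big(\frac{M^{2/3}L^{1/3}}{\kappa^{4/3}}+\frac{\sqrt{ML}+L}{\kappa^2}\Big)=O\big(M^{1/3}n_0^{2/3}+n_0\big)$$

samples. Let $n=C_0n_0$ for a large constant $C_0$. If $n>M$, the displayed quantity is $O(n_0)$ and we are done.

Otherwise, draw two independent samples of Poisson$(n)$ size from each distribution. For $i=1,2$, let $X_z^i$ and $Y_z^i$ indicate whether $z$ occurs in the $i$-th sample from $p$ and from $p'$, respectively. Set

$$W=\sum_z(X_z^1-Y_z^1)(X_z^2-Y_z^2).$$

The summands are independent and bounded by one. With $d_z=e^{-np'_z}-e^{-np_z}$, the mean is $\Delta=\sum_zd_z^2$. Since $P(X_z^1\ne Y_z^1)\le2np_z+|d_z|$, the variance is at most $24n^2/M+2\Delta$.

If $p=p'$, then $\Delta=0$. If $\|p-p'\|>\kappa$, use $d_z\ge e^{-3}n(p_z-p_z')$ wherever $p_z>p_z'$. Cauchy–Schwarz then gives

$$\Delta\ge\Delta_0:=e^{-6}n^2\kappa^2/(4M).$$

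By Bernstein's inequality, thresholding $W$ at $\Delta_0/2$ errs with probability at most

$$\exp\big(-C^{-1}\min\{\Delta_0^2M/n^2,\ \Delta_0\}\big)\le\exp(-C_0^2L/C').$$

Each Poisson sample size exceeds $4n$ with probability at most $e^{-n}\le e^{-C_0L}$. A large $C_0$ proves the claim. $\square$

**Lemma 3.** *Let $t_1,\dots,t_k$ be independent and uniform on $[1-\sigma,1+\sigma]$. Given $t$, let $S_j\sim\mathrm{Poi}(\lambda t_j)$ and $T\sim\mathrm{Poi}(\lambda\sum_jt_j)$ be independent. If $\lambda\sigma^2$ is below a universal constant, the mutual information satisfies $I(S;T)\le C(\lambda\sigma^2)^2$.*

*Proof.* Write $I_\chi$ for the $\chi^2$-divergence of a joint law from the product of its marginals. It dominates $I$.

Let $\Gamma=\sum_jt_j$, and let $\Gamma'$ be an independent copy. By convexity of $\chi^2$ and the formula $\chi^2(\mathrm{Poi}(u)\|\mathrm{Poi}(v))=e^{(u-v)^2/v}-1$,

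$$I_\chi(t;T)\le\mathbb E\,e^{2\lambda(\Gamma-\Gamma')^2/k}-1\le C\lambda\sigma^2.$$

Here we used that $\Gamma'\ge k/2$ and that $(\Gamma-\Gamma')/\sqrt k$ is sub-Gaussian with variance proxy $2\sigma^2$. The case $k=1$ gives $I_\chi(t_j;S_j)\le C\lambda\sigma^2$.

For independent pairs, the maximal correlation of the two vectors is the largest maximal correlation of a pair [24]. Squared maximal correlation is at most $I_\chi$. Hence the maximal correlation $\rho$ of $t$ and $S$ satisfies $\rho^2\le C\lambda\sigma^2$.

Let $(f_i)$ be an orthonormal basis of the centred square-integrable functions of $T$. Since $S$ and $T$ are independent given $t$,

$$I_\chi(S;T)=\sum_i\operatorname{Var}\mathbb E[f_i(T)|S]\le\rho^2\sum_i\operatorname{Var}\mathbb E[f_i(T)|t]=\rho^2I_\chi(t;T).\qquad\square$$

**Upper bound.** Apply Bound 2 with $B=1$, $\alpha=1/N$, $\eta=\sigma/N$ and $\delta=1/10$. Its entropy parameter is at most $2L$, and $\mathrm{COL}_k=0$. With probability at least $9/10$, every design satisfies

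$$\mathrm{TSF}\le C\big(\sqrt k\,\mathrm{INV}/\sigma+L/M\big).$$

For $c_0$ small, $\mathrm{INV}\le\kappa:=\sigma\epsilon/(2C\sqrt k)$ then implies $\mathrm{TSF}\le\epsilon$.

Source codes have mass at most $3/M$, so we can run the test of Lemma 2 for every design on the same samples. With probability at least $1-e^{-L}$, the design that undoes $K$ passes and every design with $\mathrm{INV}>\kappa$ fails.

Return any passing design, and assign to each code its source label. The source error is zero, so the target error is at most $\epsilon$. The sample size is $O(\sqrt{ML}/\kappa^2)$, which is the stated bound.

**Lower bound.** Use the source, labels and encoder $\varphi_S$ of Section 3.3. For $b\in\{0,1\}^{M/2}$, let $\pi_b$ exchange $2i-1$ and $2i$ exactly when $b_i=1$. The mechanism $x\mapsto\pi_b(\varphi_S(x))$ is undone by the representation $(\varphi_S,\pi_b)$.

The Gilbert–Varshamov bound provides at least $e^{M/16}$ words at pairwise Hamming distance at least $M/8$. Keep $\lfloor e^L\rfloor$ of them to define $\Theta$, and draw $b$ uniformly among them.

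Two words label at least $M/4$ target points differently, and each target point has mass at least $1/(3M)$. A classifier with error at most $1/25$ mislabels fewer than $M/8$ points, and therefore identifies $b$.

Suppose that a learner succeeds with $n$ samples, and put $\lambda=40n/N$. Replace its data by conditionally independent counts

$$S_j\sim\mathrm{Poi}(\lambda t_j),\qquad T_z\sim\mathrm{Poi}\Big(\lambda\sum_{j:\,\varphi_S(j)=z}t_j\Big),$$

where $T_z$ is observed at the target point $\pi_b(z)$. Each total has mean at least $20n$. By Chebyshev's inequality, both totals are at least $n$ except with probability at most $1/6$. When they are, random subsampling simulates the original data. Thus $b$ can be recovered from the counts with probability at least $1/2$.

The $M$ blocks $\big((S_j)_{\varphi_S(j)=z},T_z\big)$ are independent and identically distributed. Consider the law under which all counts are independent, with their marginal distributions. It does not depend on $b$. The Kullback–Leibler divergence of the data given $b$ from this law is $M\,I(S;T)$, with $(S,T)$ as in Lemma 3. Fano's inequality yields

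$$M\,I(S;T)\ge\tfrac12\log\lfloor e^L\rfloor-\log2\ge L/4 .$$

By Lemma 3, either $\lambda\sigma^2$ exceeds a universal constant or $C(\lambda\sigma^2)^2\ge L/(4M)$. Since $L\le M$, both cases give

$$n\ge c_0\,\frac N{\sigma^2}\sqrt{\frac LM}.\qquad\square$$
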